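# Statistical Curvature, Stable Laws and Non-Convergence in Bayesian Uncertainty Directed Trial Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian uncertainty directed designs (BUDs) randomize patients with probabilities proportional to a power $h$ of the expected information gain. Bonsaglio, Fortini, Ventz and Trippa obtained normal approximations of the allocation for exponential families with quadratic variance function. We study how far these extend. Throughout, $0<h<\infty$ is fixed, uncertainty is the sum of the posterior variances, and the priors are independent and uniform on a bounded interval.

For multi-arm trials with identifiable smooth models, positive information gains and a tail condition on the log-likelihood derivatives, the allocation after $t$ patients converges at rate $t^{-1/2}$ if and only if every arm has finite Efron curvature. The covariance then has an extra curvature term, which gives a lower bound valid for all $h$.

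For two arms with gamma outcomes of known shape $\alpha\ge1$ and unknown threshold, we cover every $\alpha$. The limit law is Gaussian for $\alpha\ge4$ and $\alpha=1$. It is stable, at rate $t^{-(1-2/\alpha)}$, for $2<\alpha<4$, and Cauchy, at rate $1/\log t$, for $\alpha=2$. For $1<\alpha<2$ the allocation proportion almost surely has lower limit 0 and upper limit 1.

## 1 Introduction

Response-adaptive clinical trials use early outcomes to change later assignments. The arm-specific sample sizes are therefore random, and their variability affects power [6]. Large sample approximations let investigators assess this variability without simulating each candidate design.

BUDs [17] favor the arms where one more patient is expected to remove the most posterior uncertainty. Bonsaglio et al. [2] derived central limit theorems for two-arm BUDs in natural exponential families (NEFs) with quadratic variance function. Beyond the NEF they considered bounded densities with three bounded derivatives, and gave a limit for the allocation but no rate or limit law.

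The large sample theory of other adaptive designs is extensive. Hu and Zhang [8] analyzed the doubly adaptive biased coin design (DBCD), Hu, Rosenberger and Zhang [7] proved a Cramér–Rao bound for allocation variances, and Zhang [19] recently gave a general family of multi-arm designs attaining it. The designs in [8, 19] see the outcomes only through an estimate of the parameter.

A BUD also reacts to the shape of the likelihood. Efron and Hinkley [5] showed that observed information fluctuates on a scale set by the statistical curvature [4]. Lane [12, 13] built designs that compensate for these fluctuations, and a curvature term in the allocation is implicit in that work. Kujala [11] proved first-order results for myopic Bayesian designs with bounded log-likelihood derivatives. The difference between shapes above and below 2 in threshold models is classical in estimation theory [9, 16]. To our knowledge, no limit law was known for a BUD outside the NEF.

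In this paper we identify three successive obstacles to extending the results of [2].

1. Under the conditions of Section 2.1 with index $r>3$, any positive curvature makes the exponential-family variance too small. No choice of $h$ brings the variance below an explicit bound (Theorem 1(i), Corollary 1).
2. Under the same conditions, infinite curvature rules out the rate $t^{-1/2}$ (Theorem 1(ii)). In the gamma threshold family every slower polynomial rate occurs, although Fisher information is finite (Theorem 2(i)).
3. For gamma shapes between 1 and 2 the allocation does not converge (Theorem 2(ii)).

## 2 Trial Design

Patients are assigned in sequence to arms $a=0,\dots,K-1$, with $K\ge2$. Outcomes on arm $a$ have density $f_{\theta_a}$, and the model may differ between arms. The parameters have independent uniform priors on a bounded open interval $\Theta$. All probability statements refer to fixed true values $\theta_a^*\in\Theta$.

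Let $\Sigma_t$ be the data from the first $t$ patients, $N_{t,a}$ the number of them on arm $a$, and $\hat p_{t,a}=N_{t,a}/t$. As in [2], the information metric is $u(\Sigma_t)=-\sum_a\mathrm{Var}(\theta_a\mid\Sigma_t)$. Patient $t+1$ receives arm $a$ with probability $p_{t,a}\propto\Delta_t(a)^h$, where $\Delta_t(a)$ is the expected increase of $u$ and $0<h<\infty$.

By the law of total variance, the gain for an arm with posterior $\pi$ is

$$
\mathcal D(\pi)=\mathrm{Var}_\pi\{E_\pi(\theta\mid Y)\}=\int\frac{\mathrm{Cov}_\pi\{\theta,f_\theta(y)\}^2}{E_\pi f_\theta(y)}\,dy, \tag{1}
$$

where $dy$ denotes the dominating measure. Give each arm its own i.i.d. sequence $Y_{1,a},Y_{2,a},\dots$, and let $D_a(n)$ be the gain after its first $n$ outcomes. Then $\Delta_t(a)=D_a(N_{t,a})$.

We use the continuous-time embedding of Athreya and Karlin [1] and Rubin (see [3]). Let $e_{k,a}$ be independent standard exponential variables, independent of the outcomes. Give arm $a$ its $n$-th patient at time

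$$
T_a(n)=\sum_{k=0}^{n-1}e_{k,a}D_a(k)^{-h}. \tag{2}
$$

If all gains are positive, lack of memory shows that the assignments, listed in time order, have the law of the BUD. The gains are bounded, so $T_a(n)\to\infty$. For $K=2$ and $0\le j<t$,

$$
\{N_{t,1}\le j\}=\{T_0(t-j)<T_1(j+1)\}\quad\text{a.s.} \tag{3}
$$

### 2.1 Outcome distributions outside the natural exponential family

We omit the arm index and write $\ell_\theta=\log f_\theta$. An arm is *regular of index* $r\in(2,4]$ if the following hold for some constants $c,C>0$.

**(A1)** For $\theta,\theta'\in\Theta$, $\ \|f_\theta-f_{\theta'}\|_1\le C|\theta-\theta'|$ and $\|f_\theta-f_{\theta^*}\|_1\ge c|\theta-\theta^*|$.

**(A2)** Almost surely, $D(n)>0$ for all $n\ge0$.

**(A3)** There is a measurable $M(y)\in[1,\infty]$ with two properties. First, when $M(y)<\infty$, the interval $|\theta-\theta^*|\le1/M(y)$ lies in $\Theta$, and on it $\ell_\theta(y)$ is $C^4$ with $|\partial_\theta^k\ell_\theta(y)|\le CM(y)^k$ for $k=1,\dots,4$. Second,

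$$
P_\theta\{M(Y)>x\}\le Cx^{-r}\quad\text{whenever }x\ge1,\ \theta\in\Theta,\ |\theta-\theta^*|\le1/x .
$$

Four bounded derivatives of $\ell_\theta$ give (A3) with $r=4$, but (A3) also allows the support to depend on $\theta$. Some condition like (A1)–(A2) is needed. For example, if $\Theta$ is symmetric and $f_\theta=f_{-\theta}$, every gain is zero.

Let dots denote derivatives at $\theta^*$, and let $I=E\dot\ell^2$. For $r>3$ define

$$
\dot I=E[\dot\ell^3+2\dot\ell\ddot\ell],\qquad 
\zeta=\ddot\ell+I-\frac{E[\dot\ell\ddot\ell]}{I}\dot\ell,\qquad 
\gamma^2=\frac{E\zeta^2}{I^2}\in[0,\infty].
$$

Here $\dot I$ is the derivative of the Fisher information, when one can differentiate under the integral, and $\gamma$ is Efron's curvature. It vanishes identically only in one-parameter exponential families [4]. Set

$$
\xi=\frac{\dot I}{I^2}\dot\ell-\frac2I\zeta\quad(r>3),\qquad\qquad \xi=-\frac2I(\ddot\ell+I)\quad(r\le3).
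$$

For $r>3$, $\zeta$ is orthogonal to $\dot\ell$, so $\tau^2:=E\xi^2=\dot I^2/I^3+4\gamma^2$.

## 3 Asymptotic properties

Put $\delta=1-2/r$ and $\lambda=\min(r,3)\,\delta/2$. Then

$$
0<\delta<\lambda\le3\delta/2\le3/4,\qquad \lambda\le(r-2)/2,
$$

and $\lambda>1/2$ exactly when $r>3$. We write $X_n=\tilde O(x_n)$ if $X_n=O(n^\epsilon x_n)$ almost surely for every $\epsilon>0$. Proofs are in the Supplementary Material.

**Lemma 1.** *For a regular arm of index $r$, we have $0<I<\infty$ and $E\xi=0$, and*

$$
\frac1{D(n)}=n^2I\Big\{1+\frac1n\sum_{i=1}^n\xi(Y_i)+\tilde O(n^{-\lambda})\Big\}. \tag{4}
$$

Let $\rho$ be the probability vector with $\rho_a\propto I_a^{-h/(2h+1)}$, and let $B=\mathrm{diag}(\rho)-\rho\rho'$. With $\xi_{i,a}=\xi_a(Y_{i,a})$, define

$$
W_a(n)=\frac1n\sum_{i=1}^n\Big[(i/n)^{2h}(e_{i,a}-1)+\tfrac12\{1-(i/n)^{2h}\}\xi_{i,a}\Big],
$$

$$
U_a(n)=\frac hn\sum_{i=1}^n(i/n)^{2h}\{\xi_{i,a}-2(e_{i,a}-1)\}.
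$$

Let $\mathbf W_t$ and $\mathbf U_t$ be the vectors with entries $W_a(\lfloor\rho_at\rfloor)$ and $U_a(\lfloor\rho_at\rfloor)$.

**Proposition 1.** *If all arms are regular of index $r$, then $\hat p_t-\rho$ and $p_t-\rho$ are $\tilde O(t^{-\delta})$. Moreover, for every $\epsilon>0$,*

$$
\hat p_t-\rho=-B\mathbf W_t+O_P(t^{-\lambda+\epsilon}),\qquad p_t-\rho=-B\mathbf U_t+O_P(t^{-\lambda+\epsilon}).
$$

The leading terms are sums of independent variables, which leads to a dichotomy.

**Theorem 1.** *Let all arms be regular of index $r>3$.*

*(i) If every $\gamma_a$ is finite, then*

$$
t^{1/2}(\hat p_t-\rho)\Rightarrow\mathcal N\big(0,\ B\,\mathrm{diag}(\omega_a/\rho_a)\,B\big),\qquad 
\omega_a=\frac1{4h+1}+\frac{2h^2\tau_a^2}{(2h+1)(4h+1)},
$$

$$
t^{1/2}(p_t-\rho)\Rightarrow\mathcal N\Big(0,\ \frac{h^2}{4h+1}\,B\,\mathrm{diag}\{(4+\tau_a^2)/\rho_a\}\,B\Big).
$$

*(ii) If some $\gamma_a$ is infinite, then for every arm $b$ both $t^{1/2}|\hat p_{t,b}-\rho_b|$ and $t^{1/2}|p_{t,b}-\rho_b|$ tend to infinity in probability.*

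The Cramér–Rao bound of [7] for the target $\rho$ is

$$
C_{\rm LB}=\frac{h^2}{(2h+1)^2}\,B\,\mathrm{diag}\{\dot I_a^2/(I_a^3\rho_a)\}\,B .
$$

The first covariance in Theorem 1(i) can therefore be written as

$$
\frac{B+2(2h+1)C_{\rm LB}}{4h+1}+\frac{8h^2}{(2h+1)(4h+1)}\,B\,\mathrm{diag}(\gamma_a^2/\rho_a)\,B. \tag{5}
$$

The first summand is the covariance of the DBCD with parameter $2h$ and efficient estimators [8]. The second vanishes if and only if all curvatures vanish.

**Corollary 1.** *In Theorem 1(i), for every $h>0$,*

$$
\omega_a\ \ge\ \omega_*(\gamma_a),\qquad
\omega_*(\gamma)=\begin{cases}\gamma^2,&\gamma^2\le1/3,\\ 4\gamma\sqrt{1+\gamma^2}-4\gamma^2-1,&\gamma^2>1/3.\end{cases}
$$

*If $\dot I_a=0$, this bound equals $\inf_h\omega_a$, and $\omega_a>1$ exactly when $\gamma_a^2>1+1/(2h)$.*

## 4 Applications and examples

*Logistic and Cauchy outcomes.* Let two arms follow the same location model, logistic or Cauchy. Both models are regular of index 4, with $\dot I=0$, $\rho_a=1/2$ and $C_{\rm LB}=0$. Condition (A2) holds in any location model: $E_\theta\arctan Y$ is strictly increasing, so $\theta$ and $\arctan Y$ are correlated under every posterior.

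The asymptotic variance of $t^{1/2}\hat p_{t,1}$ is $\omega/4$, against $1/4$ for a fair coin. The table uses $h=5$, the value in the examples of [2], and includes normal outcomes for comparison.

| Errors | $\gamma^2$ | $\omega$ at $h=5$ | Ratio to the NEF formula | $\inf_h\omega$ |
|---|---|---|---|---|
| Normal | 0 | 0.048 | 1 | 0 |
| Logistic | 1/5 | 0.221 | 4.6 | 0.200 |
| Cauchy | 5/2 | 2.212 | 46.5 | 0.832 |

With Cauchy errors, the BUD is more variable than complete randomization for every $h>1/3$.

*Exponential-family outcomes.* The proofs of Proposition 1 and Theorem 1 need only positive gains, expansion (4) and the moments of $\xi$. For the conjugate priors of [2] with quadratic variance function $V$, the explicit gain given there satisfies (4) with $r=4$ and $\xi=-V'(\theta^*)(Y-\theta^*)/V(\theta^*)$. We thus recover their Theorem 1.

For the allocation we obtain the DBCD variance, which differs from Corollary 2 in the arXiv version of [2]. The coefficient of $\rho_0^2\rho_1^2\sum_a\tau_a^2/\rho_a$ is $2h^2/\{(2h+1)(4h+1)\}$, rather than $(2h+1)/\{2(4h+1)\}$. The derivation there treats $p_t$ and the posterior means as asymptotically uncorrelated, and its formula does not tend to the binomial variance as $h\to0$. In their binary example the variance is $0.082$ rather than $0.097$.

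## 5 Convergence results for threshold models

Consider time-to-event outcomes with an unknown event-free period. On each of two arms, let $Y=\theta_a+\varepsilon$, where $\varepsilon$ has density

$$
f(y)=y^{\alpha-1}e^{-y}/\Gamma(\alpha),\qquad y>0,
$$

with a common known shape $\alpha\ge1$. The parameter is the mean outcome up to a known constant, and the likelihood is log-concave. Fisher information is finite for $\alpha>2$.

**Theorem 2.** *Fix $h>0$ and any $\theta_0^*,\theta_1^*\in\Theta$.*

*(i) If $\alpha=1$ or $\alpha\ge2$, then $c_t(\hat p_{t,1}-1/2)$ converges in distribution as follows.*

| Shape | $c_t$ | Limit law |
|---|---|---|
| $\alpha>4$ | $t^{1/2}$ | $\mathcal N\Big(0,\ \dfrac1{4(4h+1)}+\dfrac{4h^2(\alpha-1)}{(2h+1)(4h+1)(\alpha-3)^2(\alpha-4)}\Big)$ |
| $\alpha=4$ | $(t/\log t)^{1/2}$ | $\mathcal N\Big(0,\ \dfrac{3h^2}{(2h+1)(4h+1)}\Big)$ |
| $2<\alpha<4$ | $t^{1-2/\alpha}$ | stable, with characteristic function $\exp(-s_\alpha\lvert z\rvert^{\alpha/2})$ |
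| $\alpha=2$ | $\log t$ | centered Cauchy, with scale $\pi h/(4h+2)$ |
| $\alpha=1$ | $t^{1/2}$ | $\mathcal N\Big(0,\ \dfrac1{4(6h+1)}\Big)$ |

*The stable scale is*

$$
s_\alpha=\Big\{\frac{(\alpha-1)(\alpha-2)}2\Big\}^{\alpha/2}\frac{\pi\int_0^1(1-x^{2h})^{\alpha/2}dx}{2\,\Gamma(\alpha+1)\Gamma(\alpha/2)\sin(\pi\alpha/4)} .
$$

*(ii) If $1<\alpha<2$, then almost surely*

$$
\liminf_t\hat p_{t,1}=\liminf_tp_{t,1}=0,\qquad \limsup_t\hat p_{t,1}=\limsup_tp_{t,1}=1 .
$$

*Neither sequence converges in probability, even to a random limit. For each $\epsilon>0$, both $P(\hat p_{t,1}<\epsilon)$ and $P(\hat p_{t,1}>1-\epsilon)$ have positive lower limits.*

Part (ii) includes trials with identical arms and a correctly specified model. One outcome very close to the threshold, with a gap above it, can make the posterior much narrower than usual. The design then neglects that arm for a long period. This cannot happen at $\alpha=1$, where the posterior variance is asymptotically deterministic.

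## 6 Discussion

In an NEF, the information gain is determined by the sample size and the parameter estimate. Outside it, the gain also depends on the observed information. Within our regular class with $r>3$, zero curvature is exactly the condition for the exponential-family variance, and finite curvature is exactly the condition for the rate $t^{-1/2}$. In the threshold family, finite Fisher information is sufficient for convergence in probability but not necessary, as $\alpha=1$ and $\alpha=2$ show.

All results are asymptotic, and the lower bounds concern BUDs with this information metric. We have not treated $h=\infty$, shapes below 1, or almost sure convergence at $\alpha=2$. We have also not determined whether $\hat p_{t,1}$ has a limit in distribution when $1<\alpha<2$.

## References

1. K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39:1801–1817, 1968.
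2. M. Bonsaglio, S. Fortini, S. Ventz and L. Trippa. Approximating the operating characteristics of Bayesian uncertainty directed trial designs. arXiv:2105.11177, 2021.
3. B. Davis. Reinforced random walk. *Probab. Theory Related Fields* 84:203–229, 1990.
4. B. Efron. Defining the curvature of a statistical problem. *Ann. Statist.* 3:1189–1242, 1975.
5. B. Efron and D. V. Hinkley. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. *Biometrika* 65:457–487, 1978.
6. F. Hu and W. F. Rosenberger. Optimality, variability, power: evaluating response-adaptive randomization procedures for treatment comparisons. *J. Amer. Statist. Assoc.* 98:671–678, 2003.
7. F. Hu, W. F. Rosenberger and L.-X. Zhang. Asymptotically best response-adaptive randomization procedures. *J. Statist. Plann. Inference* 136:1911–1922, 2006.
8. F. Hu and L.-X. Zhang. Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Ann. Statist.* 32:268–301, 2004.
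9. I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
10. R. A. Johnson. Asymptotic expansions associated with posterior distributions. *Ann. Math. Statist.* 41:851–864, 1970.
11. J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. arXiv:1506.05483, 2015.
12. A. Lane. Adaptive designs for optimal observed Fisher information. arXiv:1712.08499, 2017.
13. A. Lane. Efficiency of observed information adaptive designs. arXiv:1912.08162, 2019.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30:307–358, 2007.
15. L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4:10–26, 1965.
16. R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72:67–90, 1985.
17. S. Ventz, M. Cellamare, S. Bacallado and L. Trippa. Bayesian uncertainty directed trial designs. *J. Amer. Statist. Assoc.* 114:962–974, 2019.
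18. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36:299–303, 1965.
19. L.-X. Zhang. Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176, 2026.

## Supplementary Material

In arguments about one arm we omit its index and translate $\theta^*$ to 0. Positive constants $c,C$ may change from line to line. We put $q=2h+1$.

### Proof of Lemma 1

The argument is a posterior expansion in the tradition of [10], carried out on a shrinking interval. Let $a_k=f_0^{-1}\partial_\theta^kf_\theta|_{\theta=0}$, so that

$$
a_1=\dot\ell,\qquad a_2=\ddot\ell+\dot\ell^2,\qquad a_3=\dddot\ell+3\dot\ell\ddot\ell+\dot\ell^3 .
$$

By (A3), for $|\theta|M\le1$ and $j\le3$,

$$
f_\theta/f_0=1+\sum_{k=1}^ja_k\theta^k/k!+O(|\theta M|^{j+1}). \tag{6}
$$

Also, as $x\to\infty$,

$$
E[M^k;M>x]=O(x^{k-r})\ \ (k<r),\qquad E[M^k;M\le x]=O(x^{k-r}\log x)\ \ (k\ge r). \tag{7}
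$$

*STEP 1: Moment identities.* Integrate (6), with $j=3$, against $f_0$ over $\{M\le1/|\theta|\}$. The left side gives $1-O(|\theta|^r)$. By (7),

$$
\sum_{1\le k<r}\theta^kEa_k/k!=O\big(|\theta|^r\log(1/|\theta|)\big),
$$

so $Ea_k=0$ for $1\le k<r$. Thus $E\dot\ell=0$ and $E\ddot\ell=-I$. Likewise $\|f_\theta-f_0\|_1\le|\theta|E|\dot\ell|+O(\theta^2)$, so (A1) gives $I>0$.

For $r>3$ we also get $\mu:=E\dddot\ell=-\dot I-E[\dot\ell\ddot\ell]$. For $r\le3$ put $\mu=\dot I=0$. In both cases

$$
\xi=-2(\ddot\ell+I)/I-(2\mu+\dot I)\dot\ell/I^2,\qquad E\xi=0. \tag{8}
$$

*STEP 2: The likelihood.* Let $w=n^{-1/2}\log n$. With sums over $i\le n$, put

$$
L_n(\theta)=\sum\{\ell_\theta(Y_i)-\ell_0(Y_i)\},\qquad S=\sum\dot\ell(Y_i),\qquad J=-\sum\ddot\ell(Y_i).
$$

The law of the iterated logarithm gives $S=O(\sqrt{n\log\log n})$. Since $EM^p<\infty$ for $p<r$, the Marcinkiewicz–Zygmund strong law gives

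$$
J-nI=\tilde O(n^{1-\delta}),\qquad \sum\dddot\ell(Y_i)-n\mu=\tilde O(n^{3/r}),\qquad \sum M(Y_i)^4=\tilde O(n^{4/r}).
$$

In particular $w\max_{i\le n}M(Y_i)\to0$. Since $wn^{1/r}=\tilde O(n^{-\delta/2})$, Taylor's theorem yields, uniformly on $|\theta|\le w$,

$$
L_n(\theta)=S\theta-J\theta^2/2+n\mu\theta^3/6+\tilde O(n^{-\lambda}). \tag{9}
$$

*STEP 3: Localization.* We use the testing argument of [15]. Cover $\Theta\setminus[-w,w]$ by a grid of $O(1/w)$ points $\theta_j$ in that set, with mesh a small multiple of $w$. Put $A_j=\{f_{\theta_j}>f_0\}$. By (A1), each $\theta$ in the set has a $j$ with $P_\theta(A_j)-P_0(A_j)\ge2cw$.

Let $\phi_n=1$ if the empirical frequency of some $A_j$ exceeds $P_0(A_j)+cw$, and $\phi_n=0$ otherwise. Hoeffding's inequality gives

$$
E\phi_n+E\Big[(1-\phi_n)\int_{|\theta|>w}e^{L_n(\theta)}d\theta\Big]\le Cw^{-1}e^{-c\log^2n}.
$$

By (9), eventually $\int_{|\theta|\le w}e^{L_n}\ge cn^{-1/2}$. The Markov inequality and the Borel–Cantelli lemma now show that the posterior mass outside $[-w,w]$ is almost surely smaller than every power of $1/n$.

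The gain is the difference of $\inf_xE_\pi(\theta-x)^2$ and $\inf_gE_\pi\{\theta-g(Y)\}^2$, where $x$ and $g$ take values in $\bar\Theta$. Both infima are Lipschitz in $\pi$ for total variation. We may therefore replace the posterior by its conditional law $\pi$ on $[-w,w]$.

*STEP 4: Posterior moments.* Put $\tilde\theta=S/J=o(w)$ and $x=\theta-\tilde\theta$. By (9), the density of $\pi$ is proportional to

$$
e^{-Jx^2/2}\{1+n\mu(\tilde\theta+x)^3/6+\tilde O(n^{-\lambda})\}.
$$

The Gaussian factor has negligible mass outside $|\theta|\le w$. With $\eta=n^{-1/2}+n^{-\lambda}$, Gaussian integration gives

$$
E_\pi x=\tilde O(n^{-1/2}\eta),\qquad E_\pi x^3=\tilde O(n^{-3/2}\eta),\qquad E_\pi x^2=J^{-1}\{1+n\mu\tilde\theta/J+\tilde O(n^{-\lambda})\}.
$$

Hence the mean $m$, variance $v$ and third central moment $m_3$ of $\pi$ satisfy

$$
m=\frac S{nI}+\tilde O(n^{-\lambda}),\qquad \frac1v=J-\frac{\mu S}I+\tilde O(n^{1-\lambda}),\qquad \frac{m_3}v=\tilde O(n^{-\lambda}). \tag{10}
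$$

*STEP 5: The gain.* Let $G=\{M\le c_1/w\}$, with $c_1$ a small constant. By (A3), the part of (1) outside $G$ is at most $4w^2\sup_{|\theta|\le w}P_\theta(G^c)=O(w^{2+r})$.

Put $m'=m+m_3/(2v)$. Then $|m'|\le2w$ and $\mathrm{Cov}_\pi(\theta,\theta^2)=2vm'$. On $G$, (6) gives

$$
\frac{\mathrm{Cov}_\pi(\theta,f_\theta)}{vf_0}=a_1+m'a_2+\tilde O(w^2M^3),\qquad 
\frac{E_\pi f_\theta}{f_0}=1+ma_1+O(w^2M^2)\ge\frac12 .
$$

The integrand in (1) is therefore, uniformly on $G$,

$$
v^2f_0\{a_1^2+2m'a_1a_2-ma_1^3+\tilde O(w^2M^4)\}.
$$

By (7), the first and last terms in braces integrate over $G$ to $I+\tilde O(w^{r-2})$. If $r\le3$, the two middle terms integrate to $\tilde O(w^{r-2})$. If $r>3$, they integrate to $\dot Im+\tilde O(n^{-\lambda})$, by (10) and the identity $E[2a_1a_2-a_1^3]=\dot I$.

Since $w^{r-2}=\tilde O(n^{-\lambda})$, we obtain

$$
D(n)=v^2\{I+\dot Im+\tilde O(n^{-\lambda})\}.
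$$

Substitute (10) and invert. The quadratic terms are $\tilde O(n^{-2\delta})$, and (8) identifies the linear term as the one in (4). ∎

### Proof of Proposition 1

Write $\bar\xi_k=k^{-1}\sum_{i\le k}\xi_i$. We have $E|\xi|^p<\infty$ for $p<r/2$, so $\bar\xi_k=\tilde O(k^{-\delta})$. By summation by parts, $W(k)$ and $U(k)$ are also $\tilde O(k^{-\delta})$. Since $e_k=O(\log k)$ almost surely, (2) and (4) give

$$
T(n)=I^h\sum_{k=1}^nk^{2h}e_k(1+h\bar\xi_k)+\tilde O(n^{q-\lambda}).
$$

Given the outcomes, $\sum_{k\le n}k^{2h}(e_k-1)\bar\xi_k$ has independent centered terms with variances $\tilde O(k^{4h-2\delta})$. Kolmogorov's criterion shows that it is $\tilde O(n^{q-1/2-\delta})$, which fits in the remainder. Exchanging sums gives

$$
h\sum_{k=1}^nk^{2h}\bar\xi_k=\frac12\sum_{i=1}^n(n^{2h}-i^{2h})\xi_i+O(n^{2h})\quad\text{a.s.}
$$

Consequently

$$
T(n)=q^{-1}I^hn^q\{1+qW(n)+\tilde O(n^{-\lambda})\},\qquad T(n+1)/T(n)=1+\tilde O(1/n). \tag{11}
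$$

Every $N_{t,a}$ tends to infinity, because each $T_a(n)$ is finite. For every $a$, the time of the $t$-th assignment lies in $[T_a(N_{t,a}),T_a(N_{t,a}+1))$. Taking $q$-th roots in (11) gives

$$
N_{t,a}=\nu_t\rho_a\{1-W_a(N_{t,a})+\tilde O(N_{t,a}^{-\lambda})\},
$$

with $\nu_t$ common to all arms. Summing over $a$ shows that $\nu_t\sim t$.

Substitute this in (4), and use $U_a(n)=h\bar\xi_{n,a}-2hW_a(n)$ and $I_a^{-h}\rho_a^{-2h}\propto\rho_a$. We obtain

$$
\Delta_t(a)^h=\nu_t'\rho_a\{1-U_a(N_{t,a})+\tilde O(t^{-\lambda})\},
$$

with $\nu'_t$ common to all arms. Normalizing the last two displays proves the almost sure rates. It also proves both expansions, with $N_{t,a}$ in place of $\lfloor\rho_at\rfloor$.

It remains to change the index. Eventually $|N_{t,a}-\lfloor\rho_at\rfloor|\le d:=t^{1-\delta+\epsilon}$. Each of $W(n)$ and $U(n)$ is a linear combination of terms $n^{-1-j}\sum_{i\le n}i^jX_i$, where $j\in\{0,2h\}$ and $X_i$ is $\xi_i$ or $e_i-1$.

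Moving $n$ by at most $d$ in the prefactor changes such a term by $\tilde O(t^{-2\delta+\epsilon})$. For $1<p<r/2$, the inequality $E|\sum Z_i|^p\le2\sum E|Z_i|^p$ holds for independent centered variables [18]. Together with Doob's inequality, it bounds the change from the limit of summation by $O_P(d^{1/p}/t)$. Let $1/p$ approach $1-\delta$ and $\epsilon$ approach 0. The claim follows because $1-(1-\delta)^2\ge3\delta/2\ge\lambda$. ∎

### Proof of Theorem 1 and Corollary 1

Since $\lambda>1/2$, the remainders in Proposition 1 are $o_P(t^{-1/2})$.

(i) By Lindeberg's theorem, $n^{1/2}W_a(n)$ and $n^{1/2}U_a(n)$ are asymptotically normal, with variances

$$
\int_0^1\Big\{x^{4h}+\frac{\tau_a^2}4(1-x^{2h})^2\Big\}dx=\omega_a
\qquad\text{and}\qquad 
h^2(4+\tau_a^2)\int_0^1x^{4h}dx .
$$

The arms are independent, which gives both limits.

(ii) Let $\gamma_a=\infty$, so that $E\xi_a^2=\infty$. All entries of $B$ are nonzero. Hence each coordinate $X_t$ of $t^{1/2}B\mathbf W_t$ or $t^{1/2}B\mathbf U_t$ is a sum of independent terms, of which at least $ct$ have the form $c_{t,i}\xi_{i,a}/t^{1/2}$ with $c\le|c_{t,i}|\le C$.

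Let $\xi^s$ be the difference of two independent copies of $\xi_a$. Then

$$
|Ee^{iz\xi_a}|^2=E\cos(z\xi^s)\le\exp\{-cz^2E[(\xi^s)^2;\,|z\xi^s|\le1]\},
$$

and the truncated moment diverges as $z\to0$. Thus $Ee^{izX_t}\to0$ for every $z\ne0$. Esseen's inequality

$$
P(|X_t|\le R)\le CR\int_{-1/R}^{1/R}|Ee^{izX_t}|\,dz
$$

shows that $|X_t|\to\infty$ in probability.

For Corollary 1, use $\tau^2\ge4\gamma^2$, with equality when $\dot I=0$. With $z=(4h+1)/(2h+1)\in(1,2)$,

$$
\frac1{4h+1}+\frac{8h^2\gamma^2}{(2h+1)(4h+1)}=\frac{2(1+\gamma^2)}z+2\gamma^2z-4\gamma^2-1 .
$$

Minimizing over $z$ gives $\omega_*(\gamma)$. The left side exceeds 1 exactly when $2h\gamma^2>2h+1$. ∎

### Proof of Theorem 2 for $\alpha>2$ and $\alpha=1$

Let $\alpha>2$. The model is regular of index $\min(\alpha,4)$, for the following reasons.

- The upper bound in (A1) holds because $f'$ is integrable. The lower bound follows by comparing distribution functions at one point larger than the length of $\Theta$.
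- (A2) was checked in Section 4.
- In (A3) take $M(y)=\max(M_0,2/y)$ for $y>0$, with $M_0$ large, and $M(y)=\infty$ for $y\le0$.

We have $\dot\ell=1-(\alpha-1)/\varepsilon$ and $\ddot\ell=-(\alpha-1)/\varepsilon^2$. The moments $E\varepsilon^{-k}=1/\{(\alpha-1)\cdots(\alpha-k)\}$, for $k<\alpha$, give $I=1/(\alpha-2)$. For $\alpha>4$ they also give

$$
\dot I=0,\qquad \gamma^2=\frac{2(\alpha-1)}{(\alpha-3)^2(\alpha-4)},
$$

and Theorem 1 applies.

For $2<\alpha\le4$, put $n=\lfloor t/2\rfloor$, $\beta=\alpha/2$ and $Z_i=(\xi_{i,0}-\xi_{i,1})/2$. By Proposition 1,

$$
\hat p_{t,1}-\frac12=\frac1{4n}\sum_{i=1}^n\{1-(i/n)^{2h}\}Z_i+O_P(t^{-1/2}+t^{-\lambda+\epsilon}).
$$

For small $\epsilon$ the remainder is $o_P(1/c_t)$.

The variable $\xi$ is bounded below, bounded when $\varepsilon$ is away from 0, and asymptotic to $2(\alpha-1)(\alpha-2)\varepsilon^{-2}$ as $\varepsilon\to0$. So $Z_i$ is symmetric with

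$$
P(|Z_i|>x)\sim Ax^{-\beta},\qquad A=2\{(\alpha-1)(\alpha-2)\}^\beta/\Gamma(\alpha+1).
$$

For a symmetric variable with such a tail, as $z\to0$,

$$
1-E\cos(zZ)\sim\begin{cases}\dfrac{A\pi|z|^\beta}{2\Gamma(\beta)\sin(\pi\beta/2)},&0<\beta<2,\\[2mm] Az^2\log(1/|z|),&\beta=2.\end{cases} \tag{12}
$$

Multiplying characteristic functions gives the two stated limits. At $\alpha=4$ we have $A=3$, and the limiting variance is $(A/8)\int_0^1(1-x^{2h})^2dx$.

Now let $\alpha=1$, and put $d=-\inf\Theta>0$. For large $k$, the posterior law of $\min_{i\le k}Y_i-\theta$ is exponential with rate $k$, truncated at a point beyond $d$. Its variance is $k^{-2}+O(e^{-ck})$. After one more outcome the same holds with $k+1$, unless that outcome is below $-d/2$, which has predictive probability $O(e^{-ck})$.

Hence $D(k)=2k^{-3}\{1+O(1/k)\}$ almost surely. The proof of Proposition 1 applies with $\xi=0$ and with $3h$ in place of $2h$. It gives the variance $1/\{4(6h+1)\}$. ∎

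### Two supplementary lemmas

Let $1<\alpha\le2$. All posteriors are log-concave. We use two standard facts. A log-concave variable with mean $m$ and variance $\sigma^2$ satisfies $P(|\theta-m|>z\sigma)\le e^{1-z}$ [14]. A density bounded by $H$ has variance at least $1/(12H^2)$.

For $s>0$ let

$$
X_s=\log\{f(\varepsilon+s)/f(\varepsilon)\}=(\alpha-1)\log(1+s/\varepsilon)-s .
$$

We have $E[(\alpha-1)/\varepsilon]=1$, and both $x-\log(1+x)$ and $\log^2(1+x)$ are at most $\min(x,x^2)$. Therefore

$$
|EX_s|+\mathrm{Var}\,X_s\le2E\min(s/\varepsilon,s^2/\varepsilon^2)\le\begin{cases}Cs^\alpha,&\alpha<2,\\ Cs^2\log(1/s),&\alpha=2,\ s\le1/2.\end{cases} \tag{13}
$$

**Lemma 2 (Supplementary).** *Every log-concave $\pi$ on $\Theta$ with variance $\sigma^2>0$ satisfies $\mathcal D(\pi)\ge c\sigma^{2+\alpha}$. If $\alpha<2$, it also satisfies $\mathcal D(\pi)\le C\sigma^{2+\alpha}$.*

*Proof.* Let $\theta,\theta'$ be independent draws from $\pi$. Choose an absolute constant $R$ such that

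$$
E[(\theta-\theta')^2;\ |\theta-m|\vee|\theta'-m|\le R\sigma]\ge\sigma^2 .
$$

Put $g(Y)=1\{Y\le m+(R+1)\sigma\}$. The function $E_\theta g$ is nonincreasing, with slope at most $-c\sigma^{\alpha-1}$ on $|\theta-m|\le R\sigma$. Writing the covariance in terms of $\theta$ and $\theta'$ gives $|\mathrm{Cov}\{\theta,g(Y)\}|\ge c\sigma^{\alpha+1}$. Also $\mathrm{Var}\,g(Y)\le Eg(Y)\le C\sigma^\alpha$. The lower bound follows from $\mathcal D(\pi)\ge\mathrm{Cov}\{\theta,g(Y)\}^2/\mathrm{Var}\,g(Y)$.

For the upper bound let $\bar f=E_\pi f_\theta$. Factor $f_\theta-\bar f$ as a difference of squares. The Cauchy–Schwarz inequality gives

$$
\mathrm{Cov}_\pi(\theta,f_\theta)^2\le4\bar f\,E_\pi\big[(\theta-m)^2(\sqrt{f_\theta}-\sqrt{\bar f})^2\big].
$$

The squared Hellinger distance is convex, symmetric and bounded by the Kullback–Leibler divergence. So (1) and (13) give

$$
\mathcal D(\pi)\le CE[(\theta-m)^2|\theta-\theta'|^\alpha]\le C\sigma^{2+\alpha}.\qquad∎
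$$

Let $v_k$ be the posterior variance after $k$ outcomes, and let $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$. Put $b=b_n=n^{-1/\alpha}$ if $\alpha<2$, and $b=(n\log n)^{-1/2}$ if $\alpha=2$.

**Lemma 3 (Supplementary).** *For each $\eta>0$ there is a nonrandom $c_\eta>0$ such that, for every $j\ge0$ and almost surely:*

*(a)* $\ \liminf_nP(\min_{k\le n}v_k\ge c_\eta b^2\mid\mathcal F_j)\ge1-\eta$;

*(b) if $\alpha<2$,* $\ \liminf_nP(\max_{n/2\le k\le n}v_k\le\eta b^2\mid\mathcal F_j)\ge c_\eta$.

*Proof.* (a) At $\theta=-b$ and $\theta=-2b$, the first $j$ terms of $L_k(\theta)$ tend to zero. By (13), each later term has mean and variance $O(1/n)$. Kolmogorov's inequality gives a constant $R$ such that, with conditional probability at least $1-\eta$ for large $n$,

$$
|L_k(-b)|\le R\quad\text{and}\quad|L_k(-2b)|\le R\qquad\text{for all }k\le n .
$$

Let $x$ maximize the concave function $L_k$ on $\bar\Theta$. If $x\ge-b$, then

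$$
L_k(x)-L_k(x-b)\le L_k(-b)-L_k(-2b)\le2R .
$$

If $x<-b$, then $L_k(x+b)-L_k(x)\ge L_k(0)-L_k(-b)\ge-R$. In either case the posterior density is at least $e^{-2R}$ times its maximum on an interval of length $b$. The maximum is thus at most $e^{2R}/b$, and $v_k\ge e^{-4R}b^2/12$.

(b) Fix a large $R$. Consider the event that exactly one of $Y_{j+1},\dots,Y_n$ is below $Rb$, that this outcome $Y_*$ is below $b$, and that its index is at most $n/2$. The probability of this event tends to

$$
\frac{\exp\{-R^\alpha/\Gamma(\alpha+1)\}}{2\Gamma(\alpha+1)}>0 .
$$

Given the event and the index, the other outcomes after the $j$-th are i.i.d., distributed as $\varepsilon$ given $\varepsilon>Rb$.

Let $\psi(y)=-f'(y)/f(y)=1-(\alpha-1)/y$. The score of an outcome at $\theta=b$ is $\psi(Y-b)$. We have

$$
\int_{Rb}^\infty\psi f=f(Rb),\qquad 0\le\psi(y)-\psi(y-b)\le2b/y^2\ \ (y>Rb),\qquad \int_{Rb}^\infty y^{-2}f\le C(Rb)^{\alpha-2}.
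$$

For large $R$, and then large $n$, each of these scores has mean at least $c(Rb)^{\alpha-1}$ and variance at most $C(Rb)^{\alpha-2}$. The constants do not depend on $R$. The first $j$ outcomes contribute $O(1)$ to the total score.

Recall that $nb^\alpha=1$. By Kolmogorov's inequality, with conditional probability at least $1/2$, the total score without $Y_*$ is at least $\Lambda=cR^{\alpha-1}/b$ for all $n/2\le k\le n$. By concavity, the same bound holds at every $\theta\le b$.

The posterior density of $x=Y_*-\theta>0$ is then $x^{\alpha-1}e^{-\Lambda x}$ times a nonincreasing function. So $x$ is stochastically smaller than a gamma variable with shape $\alpha$ and rate $\Lambda$. Hence

$$
v_k\le\alpha(\alpha+1)/\Lambda^2\le CR^{-2(\alpha-1)}b^2 .
$$

As $\alpha>1$, this is below $\eta b^2$ for large $R$. ∎

### Proof of Theorem 2 for $1<\alpha<2$

Put $\kappa=1+h(1+2/\alpha)$. Let $\mathcal G_j$ be generated by the first $j$ outcomes and the first $j$ exponential variables of both arms.

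Lemma 2 gives $D(k)\asymp v_k^{1+\alpha/2}$. Apply Lemma 3 to the outcomes and the law of large numbers to the $e_{k,a}$. We obtain a constant $C_0$ and, for every $R$, a constant $c(R)>0$, such that

$$
\liminf_tP\{T_0(t)\le C_0t^\kappa\mid\mathcal G_j\}\ge\tfrac12,\qquad 
\liminf_nP\{T_1(n)>Rn^\kappa\mid\mathcal G_j\}\ge c(R).
$$

These constants are nonrandom and do not depend on $j$.

Fix $\epsilon\in(0,1)$, and take $n=\lfloor\epsilon t\rfloor$ and $R=C_0(2/\epsilon)^\kappa$. The two events are conditionally independent. For large $t$ they together imply $T_0(t)<T_1(n)$, and hence $N_{t,1}<n$. Thus

$$
\liminf_tP(\hat p_{t,1}<\epsilon\mid\mathcal G_j)\ge c(R)/2\quad\text{a.s., for every }j. \tag{14}
$$

The same holds for arm 0. The case $j=0$ is the last assertion of the theorem.

By Fatou's lemma and (14), the event that $\hat p_{t,1}<\epsilon$ infinitely often has conditional probability at least $c(R)/2$ given each $\mathcal G_j$. By Lévy's zero-one law it has probability one. This gives the lower limit 0, and by symmetry the upper limit 1.

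Suppose that $\hat p_{t,1}\to X$ in probability. Then (14) gives $P(X\le\epsilon\mid\mathcal G_j)\ge c(R)/2$ for all $j$, so $X\le\epsilon$ almost surely. By symmetry $X\ge1-\epsilon$, which is impossible for $\epsilon<1/2$.

Finally, $\hat p_{t,1}-t^{-1}\sum_{s<t}p_{s,1}\to0$ almost surely, by the martingale strong law. Since $0\le p_{t,1}\le1$, the statements on lower and upper limits and on convergence in probability pass to $p_{t,1}$. ∎

### Proof of Theorem 2 for $\alpha=2$

*STEP 1: The gain.* We claim that there is a constant $c_0$ such that

$$
\mathcal D(\pi)=\sigma^4\{\log(1/\sigma)+c_0+o(1)\} \tag{15}
$$

along every sequence of log-concave $\pi$ with $\sigma\to0$ and $x=(\theta-m)/\sigma\Rightarrow\mathcal N(0,1)$.

Substituting $y=m+\sigma z$ in (1) gives

$$
\frac{\mathcal D(\pi)}{\sigma^4}=\int\frac{H_1(z)^2}{H_0(z)}e^{-\sigma z}dz,\qquad H_k(z)=E[x^k(z-x)_+e^{\sigma x}].
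$$

Fix a large $R$. We have $H_1^2/H_0\le H_2$, and $x$ has uniformly exponential tails. By dominated convergence, the integral over $z\le R$ has a limit that depends only on $R$.

For $z>R$, write $(z-x)_+=z-x+(x-z)_+$ and expand $e^{\sigma x}$. This gives

$$
H_1(z)=\sigma z-1+O(\sigma+\sigma^2z+e^{-z/2}),\qquad H_0(z)=z\{1+O(\sigma+e^{-z/2})\}.
$$

The integral over $z>R$ is therefore

$$
\int_{\sigma R}^\infty\frac{(s-1)^2}se^{-s}ds+O\big(\sigma\log(1/\sigma)+e^{-R/2}\big).
$$

Its first term is $\log\{1/(\sigma R)\}$ plus a constant plus $o(1)$. So all limit points of $\mathcal D(\pi)/\sigma^4-\log(1/\sigma)$ lie within $O(e^{-R/2})$ of a number that depends only on $R$. Letting $R\to\infty$ proves (15).

*STEP 2: The posterior.* Let $g=\log\log n$ and $n_*=\lceil n/\log^2n\rceil$. Put

$$
J_k=\sum_{i\le k}Y_i^{-2},\qquad S_k=\sum_{i\le k}(1-1/Y_i),\qquad Z_k=J_k/k-\tfrac12\log k .
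$$

With probability tending to one, for all $n_*\le k\le2n$,

$$
\min_{i\le k}Y_i\ge\frac1{g\sqrt k},\qquad |Z_k|\le g^3,\qquad |S_k|\le g\sqrt{k\log k},\qquad \sum_{i\le k}Y_i^{-3}\le g^3k^{3/2}. \tag{16}
$$

To see this, cover the range of $k$ by $O(g)$ blocks $[l/2,l]$. In each block truncate at $y_l=(2/l)^{1/2}/g$. The probability that some $Y_i$ with $i\le l$ is below $y_l$ is at most $g^{-2}$. On $\{Y>y_l\}$ the truncated moments are as follows.

- $Y^{-2}$ has mean $\frac12\log l+O(\log g)$ and second moment $O(lg^2)$.
- $1-1/Y$ has mean $O(y_l)$ and second moment $O(\log l)$.
- $Y^{-3}$ has mean $O(g\sqrt l)$.

The Kolmogorov and Markov inequalities bound the failure probability in each block by $O(g^{-2})$. This proves (16).

On the event (16), put $s_k=(k\log k)^{-1/2}$. For $|\theta|\le g^2s_k=o(\min_{i\le k}Y_i)$,

$$
L_k(\theta)=S_k\theta-J_k\theta^2/2+O\big(g^9(\log n)^{-3/2}\big).
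$$

The quadratic peaks at a point of size $O(gs_k)$, and falls by at least $cg^4$ at the ends of the interval. By concavity, $L_k$ continues to fall at least linearly outside the interval. So, uniformly in $k$, the standardized posterior tends to $\mathcal N(0,1)$ and $v_kJ_k=1+o(1/\log n)$.

Now $J_k=\frac k2\log k\,(1+2Z_k/\log k)$. Substituting in (15), we obtain uniformly for $n_*\le k\le2n$

$$
D(k)^{-h}=d_k\Big\{1+\frac{4hZ_k+o(1)}{\log n}\Big\},\qquad d_k=\big(\tfrac12k^2\log n\big)^h\{1+O(g/\log n)\}. \tag{17}
$$

The numbers $d_k$ are nonrandom and the same for both arms.

*STEP 3: The allocation.* Let $\mathcal T_n=\sum_{k=n_*}^nd_k$, which is asymptotic to $nd_n/q$. By Lemmas 2 and 3(a), the terms of (2) with $k<n_*$ sum to $O_P(n_*^q\log^{2h}n)=o_P(\mathcal T_n/\log n)$. In the remaining terms, replacing $e_k$ by 1 has relative effect $O_P(n^{-1/2})$, by Chebyshev's inequality given the outcomes.

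For fixed $x$ and integers $n'=n[1+\{x+o(1)\}/\log n]$, (17) therefore gives

$$
\frac{T_a(n')}{\mathcal T_n}=1+\frac q{\log n}\Big\{x+4hn^{-q}\sum_{k=n_*}^nk^{2h}Z_{k,a}+o_P(1)\Big\}.
$$

Take $n=\lfloor t/2\rfloor$ and apply (3) with $j=\lfloor t/2+yt/\log t\rfloor$. This corresponds to $x=-2y$ on arm 0 and $x=2y$ on arm 1. We obtain

$$
P\{(\hat p_{t,1}-\tfrac12)\log t\le y\}=P\{Q_n+o_P(1)<y\},
$$

where

$$
Q_n=hn^{-q}\sum_{k=n_*}^nk^{2h}(Z_{k,0}-Z_{k,1})=\frac1n\sum_{i=1}^nc_{n,i}(\varepsilon_{i,0}^{-2}-\varepsilon_{i,1}^{-2}),
$$

and $c_{n,i}=\frac12\{1-(i/n)^{2h}\}+o(1)$ uniformly in $i$.

The differences $\varepsilon_{i,0}^{-2}-\varepsilon_{i,1}^{-2}$ are i.i.d. and symmetric, and their absolute values have tail asymptotic to $1/x$. By (12) with $\beta=A=1$, $Q_n$ converges to the centered Cauchy law with scale

$$
\frac\pi4\int_0^1(1-x^{2h})\,dx=\frac{\pi h}{4h+2}.
$$

This law is continuous, so the $o_P(1)$ term does not affect the limit. ∎
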